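# MINIMAX RATE AND SUBOPTIMALITY OF THE MAXIMUM LIKELIHOOD ESTIMATOR FOR CURRENT STATUS RIGHT-CENSORED DATA WITH UNBOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For current status right-censored data, Malov obtained the uniform rate $\omega_n=n^{-1/3}\log^{1/3}n$ for the nonparametric maximum likelihood estimator (MLE) of the survival function, when the failure and censoring densities are bounded above and below. We determine how far the upper bounds can be relaxed on the Hölder scale. The inspection time is uniform on $[0,1]$, and a fixed positive fraction remains at risk at time $1$. We keep the density bounds, except that on $[0,1/2]$ the upper bounds become Hölder conditions of orders $\alpha,\beta\in[0,1]$ on the two survival functions. Let $a=\max(\alpha,\beta)>0$ and $b=\min(\alpha,\beta)$. On $[3/5,4/5]$, where the conditions are unchanged, the minimax uniform rate is $\max(\omega_n,n^{-\rho})$ with
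$$\rho=\min\Big\{\frac{3a}{3+5a},\ \frac{a}{1+2a-b}\Big\}.$$
The exact worst-case rate of the MLE there is $\max(\omega_n,n^{-a/(1+2a)})$. Thus $\omega_n$ is attainable exactly when $a\ge3/4$ and $\alpha+\beta\ge1$, but the MLE attains it only when $a=1$.

## 1. Introduction

Let a failure time $T^\circ$, a censoring time $U^\circ$ and an inspection time $T$ be independent. Write $S$ and $Q$ for the survival functions of $T^\circ$ and $U^\circ$, and put $X=T^\circ\wedge U^\circ$. A current status right-censored observation consists of $T$ and
$$\Delta^1=1_{\{X\le T,\ T^\circ\le U^\circ\}},\qquad \Delta^2=1_{\{X\le T,\ U^\circ<T^\circ\}},\qquad \Delta^3=1_{\{X>T\}}.$$
The problem is to estimate $S$ from $n$ independent observations.

These are current status data with two competing risks. The functions $F_k(t)=\mathbb P(\Delta^k=1\mid T=t)$ can be estimated from inspections near $t$. In contrast, $S(t)$ depends on the order in which $F_1$ and $F_2$ increased over the whole of $[0,t]$.

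Groeneboom, Maathuis and Wellner [5, 6] characterized the MLE of the $F_k$. They also found its cube-root rate, a matching local minimax bound and its limit law. For Grenander-type estimators of one monotone function, Durot, Kulikov and Lopuhaä [4] showed that the uniform rate $n^{-1/3}\log^{1/3}n$ is exact. Malov [7] studied product-limit estimators of $S$. In [8] he obtained this uniform rate for the MLEs of both $F_k$ and $S$, assuming that the densities with respect to the law of $T$ are bounded above and below. We know of no earlier minimax analysis of $S$ in this model.

Here we ask how much of that assumption is needed at times before the interval of estimation. The MLE of $F_k$ needs no upper bound on the earlier densities. For $S$ we find two different thresholds, one for the MLE and one for the best estimator. All upper and lower rates match without logarithmic gaps. For example, if $S$ and $Q$ are Hölder of order $3/4$ at the earlier times, the worst-case rate of the MLE is $n^{-3/10}$. Multiplying the MLE by one estimated constant restores the rate of [8].

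Section 2 describes the MLE, Section 3 states the results, and Section 4 proves them. The proof of one inequality is placed in the Appendix.

## 2. The maximum likelihood estimate

Throughout, $T$ is uniform on $[0,1]$. A known, continuous and strictly increasing inspection distribution reduces to this case by a change of time. We use the same symbol for a nondecreasing function and its measure, and put $F_+=F_1+F_2$. For continuous $S$ and $Q$,
$$dF_1=-Q\,dS,\quad dF_2=-S\,dQ,\quad F_3=1-F_+=SQ,\quad S(t)=\exp\Big(-\int_0^t\frac{dF_1}{F_3}\Big).\tag{2.1}$$

Let $T_{(1)}<\dots<T_{(n)}$ be the ordered inspection times and $d_{ik}$ the corresponding indicators. The MLE $(\hat F_1,\hat F_2)$ maximizes $\sum_i\sum_{k\le3}d_{ik}\log F_k(T_{(i)})$. As in [8], we take the version in which $\hat F_k$, $k=1,2$, jumps only at observations with $d_{ik}=1$. Then
$$\hat S_n(t)=\prod_{x\le t}\Big(1-\frac{\hat F_1(\{x\})}{\hat F_3(x-)}\Big),$$
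and $\hat Q_n$ is defined likewise from $\hat F_2$. There are no common jumps, so $\hat S_n\hat Q_n=\hat F_3$.

Put $p_{ik}=\hat F_k(T_{(i)})$, $(p_{01},p_{02},p_{03})=(0,0,1)$ and $w_{ik}=d_{ik}/p_{ik}$, with $0/0=0$. By [5, Proposition 2.6], for $k=1,2$ and $1\le i\le n+1$,
$$D_k(i):=n-\sum_{j\ge i}w_{jk}-\sum_{j<i}w_{j3}\ge0,\qquad D_k(i)=0\ \text{ if } i\le n \text{ and } p_{ik}>p_{i-1,k}.\tag{2.2}$$

Let $E_k(i)=p_{i-1,k}D_k(i)$ and $E_+=E_1+E_2$. The sequence $E_k$ is nonnegative, and it vanishes at $1$ and at the jump indices of $\hat F_k$. Since also $E_k(i)=p_{ik}D_k(i)$ for $i\le n$,
$$E_k(i+1)-E_k(i)=d_{ik}-p_{ik}w_{i3},\qquad E_+(i+1)-E_+(i)=1-w_{i3}.\tag{2.3}$$
Put $\lambda=D_1(n+1)=D_2(n+1)$. Summing the second identity, and comparing with the definition of $E_+(n+1)$, gives
$$E_+(n+1)=\lambda,\qquad \lambda p_{n3}=0.\tag{2.4}$$

## 3. The uniform convergence rates

Fix $\varepsilon\in(0,1/8]$. For $\alpha,\beta\in[0,1]$, let $\mathcal C_{\alpha\beta}$ consist of the continuous pairs $(S,Q)$ with $S(0)=Q(0)=1$ and $S(1)Q(1)\ge\varepsilon$ such that, for $0\le s<t\le1$,
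$$\varepsilon(t-s)\le S(s)-S(t)\le\varepsilon^{-1}(t-s)^\alpha,\qquad \varepsilon(t-s)\le Q(s)-Q(t)\le\varepsilon^{-1}(t-s)^\beta,$$
and both upper bounds hold with exponent $1$ when $s\ge1/2$.

The case $\alpha=\beta=1$ is the density condition of [8, Corollary 3.2]. We measure the error by the supremum norm $\|\cdot\|_J$ on $J=[3/5,4/5]$, and write $t_0=3/5$. The densities are bounded near $J$ in every class, so any loss of rate is inherited from earlier times.

Put $a=\max(\alpha,\beta)$, $b=\min(\alpha,\beta)$ and
$$\omega_n=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad \rho=\min\Big\{\frac{3a}{3+5a},\frac a{1+2a-b}\Big\},\qquad \mu=\frac a{1+2a}.$$

**Theorem 3.1.** *Let $a>0$ and $r_n=\max(\omega_n,n^{-\rho})$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{\mathcal C_{\alpha\beta}}\ \mathbb P\big(\|S_n-S\|_J\ge cr_n\big)\ge\tfrac13,$$
*where the infimum is over all estimators. Conversely, an estimator $\tilde S_n$, which depends on $\alpha$ and $\beta$, satisfies $\|\tilde S_n-S\|_J=O_P(r_n)$ uniformly over $\mathcal C_{\alpha\beta}$.*

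**Theorem 3.2.** *Let $a>0$ and $\hat r_n=\max(\omega_n,n^{-\mu})$. Uniformly over $\mathcal C_{\alpha\beta}$,*
$$\|\hat F_k-F_k\|_J=O_P(\omega_n)\quad(k=1,2),\qquad \|\hat S_n-S\|_J=O_P(\hat r_n).$$
*Moreover, for some $c>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal C_{\alpha\beta}}\ \mathbb P\big(\|\hat S_n-S\|_J\ge c\hat r_n\big)\ge\tfrac13 .$$

**Corollary 3.1.** *Let $a>0$. Over $\mathcal C_{\alpha\beta}$, the rate $\omega_n$ on $J$ is attainable if and only if $a\ge3/4$ and $\alpha+\beta\ge1$. The MLE attains it if and only if $a=1$. The MLE has the minimax rate if $a=1$ or $b=0$, and otherwise misses it by a power of $n$.*

The rate $\omega_n$ also fails at fixed distributions.

**Corollary 3.2.** *(i) Let $0<\rho<1/3$. For every sequence of estimators $S_n$ there is an absolutely continuous pair in $\mathcal C_{\alpha\beta}$ with*
$$\limsup_{n\to\infty}\mathbb P\big(|S_n(t_0)-S(t_0)|\ge n^{-\rho}/\log n\big)\ge\tfrac13.$$

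*(ii) There is an absolutely continuous pair in $\mathcal C_{3/4,3/4}$ for which $\hat S_n(t_0)-S(t_0)$ is not $O_P(\omega_n)$. Both functions are Hölder of every order below $1$, and their densities are bounded outside every neighborhood of $t=1/4$.*

**Remark 3.1.** Cancelling the diagonal of a quadratic statistic, and proving lower bounds with mixtures, are classical tools for nonlinear functionals [2, 3]. Here monotonicity confines the roughness to a small set, which the data locate only approximately. This produces the exponent $3a/(3+5a)$. Our priors use Condorcet's voting cycle: they change the probability that failures precede censorings, while leaving the means of $F_1$ and $F_2$ unchanged.

## 4. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\beta,\varepsilon$, and $n$ is large. All $O_P$ bounds are uniform over the class. We put $F_1=F_2=0$ on $(-\infty,0)$ and
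$$\Lambda=\Lambda(F)=\int_0^{t_0}\frac{dF_1}{F_3}=-\log S(t_0).$$

The first lemma makes the rate of [8, Theorem 3.1] local for two risks. Bounds of this form are known for ordinary isotonic regression [10]. The proof is in the Appendix.

**Lemma 4.1.** *Let $(S,Q)\in\mathcal C_{00}$. For $t\in[0,0.9]$ and $n^{-1}\log^2n\le h\le0.01$, let $\eta(t,h)$ be the least $\eta\ge0$ such that*
$$F_k(t-h)-\eta\le\hat F_k(t)\le F_k(t+h)+\eta,\qquad k=1,2.$$
*There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $\hat F_3(0.9)\ge c$, and*
$$\mathbb P(\eta(t,h)>x,\ \Omega_n)\le Ce^{-cnhx^2},\qquad x>0.$$
*The constants depend only on $\varepsilon$.*

Apply the lemma with $h=\omega_n$ on a grid of mesh $\omega_n$, and use monotonicity. With probability at least $1-2n^{-2}$,
$$F_k(t-2\omega_n)-C\omega_n\le\hat F_k(t)\le F_k(t+2\omega_n)+C\omega_n\qquad(0\le t\le4/5,\ k=1,2).\tag{4.1}$$
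In particular, $\|\hat F_k-F_k\|_J=O_P(\omega_n)$.

**Lemma 4.2.** *Let $a>0$ and $R_n=\hat S_n/S$. Then $\|R_n-R_n(t_0)\|_J=O_P(\omega_n)$ and $R_n(t_0)-1=O_P(\hat r_n)$.*

*Proof.* Work on $\Omega_n$, and put $e_k=\hat F_k-F_k$ and $g=1/(S\hat Q_n)$. As in [8], we start from the Duhamel equation [1], which here reads
$$dR_n=-g_-\,de_1+\frac{\hat S_{n-}}S\Big(\frac1{F_3}-\frac1{\hat F_{3-}}\Big)dF_1 .$$
On $[0,4/5]$, the function $g$ is bounded and $0\le dg\le C(dF_1+d\hat F_2)$. Integration by parts gives
$$|R_n(t)-R_n(s)|\le C\Big\{|e_1(s)|+|e_1(t)|+\int_s^t(|e_1|+|e_2|)\,dF_1+\int_{(s,t]}|e_1|\,d\hat F_2\Big\}.\tag{4.2}$$
Taking $s=t_0$ proves the first assertion.

Suppose that $\alpha=a$. Put $\delta=n^{-\mu}$ and $h=\delta^{1/a}$, so that $nh\delta^2=1$. Then $\eta(t)=\eta(t,h)1_{\Omega_n}$ satisfies $\mathbb E\eta(t)^2\le C\delta^2$, and
$$|e_1(t)|\le C\delta+\eta(t),\qquad |e_2(t)|\le F_2([t-h,t+h])+\eta(t).$$
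By Fubini's theorem and the Hölder bound on $F_1$,
$$\int_0^{t_0} F_2([t-h,t+h])\,dF_1(t)\le Ch^a=C\delta.$$
Hence all terms of (4.2) on $[0,t_0]$, except possibly the last, are $O_P(\delta)$.

For the last term, choose $0=x_0<\dots<x_L=t_0$ with $\delta\le F_1([x_{l-1},x_l])\le2\delta$. Then $L\le1/\delta$ and $x_l-x_{l-1}\ge ch$. With $\eta_l=\eta(x_{l-1})+\eta(x_l)$, monotonicity gives
$$\int_{(0,t_0]}|e_1|\,d\hat F_2\le\sum_l(C\delta+\eta_l)\big\{F_2([x_{l-1}-h,x_l+h])+\eta_l\big\}.$$
The enlarged intervals have bounded overlap, so the right side has mean at most $C\delta+CL\delta^2\le C\delta$.

If $\beta>\alpha$, apply this argument to $\hat Q_n(t_0)$ and use $\hat S_n=\hat F_3/\hat Q_n$. ∎

We now describe the distributions used in the lower bounds. A *ramp* of height $\delta$ and width $h$ on $[x,x+h]$ equals $0$ to the left of this interval, equals $\delta$ to its right, and is linear on it.

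A *ramp model* has at most countably many nonoverlapping intervals in $[1/4,1/2]$, called *cells*. For $k=1,2$, the function $F_k(t)$ is $t/8$ plus one ramp for each cell $I$. This ramp lies on a subinterval of $I$ and has height at most $|I|/2$. Thus $F_3\ge1/2$, and $F_1,F_2\ge1/32$ on $[1/4,1]$. Formula (2.1) defines a pair $(S,Q)$ with
$$dF_1\le-dS\le2\,dF_1,\qquad dF_2\le-dQ\le2\,dF_2.$$
Every ramp model belongs to $\mathcal C_{00}$ with $\varepsilon=1/8$.

Call a ramp of $F_1$ *admissible* if $\delta\le h^\alpha$, and a ramp of $F_2$ admissible if $\delta\le h^\beta$. If all ramps are admissible, then $(S,Q)\in\mathcal C_{\alpha\beta}$. Indeed, an interval of length $r$ covers at most two cells partially, so its $F_1$-mass is at most $r/8+r/2+2r^\alpha$. The same argument applies to $F_2$.

Moving ramps within a cell does not change $F$ outside it. Suppose that a cell has length $3\delta\to0$, and that its two ramps have height $\delta$ and width $h=o(\delta)$ and differ by a shift of $h$ or $2h$. Exchanging them leaves $F_3$ unchanged. At corresponding points of the two ramps, the values of $F_3$ differ by $\delta+O(h)$. Therefore
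$$\Lambda(\text{censoring ramp first})-\Lambda(\text{failure ramp first})=(1+o(1))\,\delta^2/z^2,\tag{4.3}$$
uniformly over cells, where $z\in[1/2,1]$ is the value of $F_3$ at the left end of the cell.

Fix a ramp model with finitely many cells, and an interval $H\subset[1/4,1/2]$ free of them. Let $\mathcal R$ be the set of models obtained by adding finitely many cells in $H$ with admissible ramps. In the next three lemmas the constants $C$ are absolute.

**Lemma 4.3.** *Let $0<\rho<1/3$. There is $c>0$, depending also on $H$, such that for large $n$ every estimator satisfies $\mathbb P(|S_n(t_0)-S(t_0)|\ge cn^{-\rho})\ge1/3$ under some model in $\mathcal R$.*

*Proof.* We use the standard reduction to testing two priors [9, Chapter 2]. It suffices to find priors on $\mathcal R$ whose sample laws are within $1/6$ in total variation, and under which $\Lambda$ concentrates on two sets at distance at least $cn^{-\rho}$. Below, $\kappa\in(0,1)$ is a small constant.

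*Case 1: $\rho=a/(1+2a-b)$.* Here $b\le a/3<1$. Put $h=(\kappa/n)^{1/(1+2a-b)}$ and divide $H$ into $N=\lfloor h^{-b}\rfloor$ equal cells. In each cell choose three adjacent intervals of length $h$.

The component with exponent $b$, say $F_k$, receives a ramp of height $\delta'=|H|h^b/2$ on every middle interval. The other component receives a ramp of height $\delta=|H|h^a/2$ on every first interval in the model $F$, and on every third interval in the model $F'$.

We have $F_3\le F_3'$, with difference $\delta$ on the middle intervals. The integral $\int_0^{t_0}dF_+/F_3=-\log F_3(t_0)$ is the same in both models. So, for either value of $k$,
$$|\Lambda(F)-\Lambda(F')|=\int_0^{t_0}\Big(\frac1{F_3}-\frac1{F'_3}\Big)dF_k\ge N\delta\delta'\ge |H|^2h^a/8.$$
The Kullback–Leibler divergence between the samples is at most $CnNh\delta^2\le C\kappa$. Since $h^a=(\kappa/n)^\rho$, the two point masses are suitable priors.

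*Case 2: $\rho=3a/(3+5a)$.* Here $a<3/4$. Put
$$\delta=(\kappa/n)^\rho,\qquad h=\delta^{1/a},\qquad M=\lfloor\delta^{-1/3}\rfloor,\qquad \vartheta=nh\delta^2=\kappa\delta^{1/3}.$$
Then $Mh\le\delta$ and $M\vartheta\le\kappa$. Take $N=\lfloor|H|/(3\delta)\rfloor$ cells of length $3\delta$. In each cell take $M$ consecutive *slots* of length $3h$, and number the thirds of each slot $1,2,3$.

Independently in each cell, choose a slot uniformly. Place ramps of height $\delta$ on its third $x$ for $F_1$ and on its third $y$ for $F_2$. The pair $(x,y)$ is uniform on
$$\{(1,2),(2,3),(3,1)\}\ \text{ under }\pi_+,\qquad \{(2,1),(3,2),(1,3)\}\ \text{ under }\pi_-.$$

The failure ramp comes first with probability $2/3$ under $\pi_+$ and $1/3$ under $\pi_-$. By (4.3), the prior means of $\Lambda$ differ by at least $N\delta^2/4\ge c\delta$. The contribution of one cell varies by $O(\delta^2)$, so both prior variances are $O(N\delta^4)=o(\delta^2)$. This gives the required separation.

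To compare the mixtures, allow a Poisson number of observations with mean $2n$. This number exceeds $n$ with probability tending to one, so it suffices to treat this experiment. The data form a Poisson process with intensity $2nF_k(t)$ on $[0,1]\times\{1,2,3\}$. For processes with intensities $2nf$, $2nf'$, $2ng$ on a slot $B$,
$$\int\frac{dP_f\,dP_{f'}}{dP_g}=\exp\Big\{2n\sum_{k=1}^3\int_B\frac{(f_k-g_k)(f'_k-g_k)}{g_k}\,dt\Big\}.\tag{4.4}$$
For the intensities in our construction, the exponent is $O(\vartheta)$.

Fix one cell. On slot $i$, let the law of the data be $P_i^{\rm lo}$ if the ramps are in a later slot, $P_i^{\rm hi}$ if they are in an earlier slot, and $P_i^{xy}$ if they are in slot $i$. Put $\nu_i=\frac13\sum\pm P_i^{xy}$, where each of the six pairs has the sign of its prior. This measure has total mass zero. The two mixtures on the slots of the cell satisfy
$$P_+-P_-=\frac1M\sum_{i=1}^M\sigma_i,\qquad \sigma_i=P_1^{\rm lo}\otimes\dots\otimes P_{i-1}^{\rm lo}\otimes\nu_i\otimes P_{i+1}^{\rm hi}\otimes\dots\otimes P_M^{\rm hi}.$$

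Let $P_\theta$ be any component of the mixture $P_-$, with its ramps in slot $l$. If $i<j$, then $i<l$ or $j>l$. In the first case, the factor of $\int d\sigma_i\,d\sigma_j/dP_\theta$ from slot $i$ is $\int d\nu_i=0$. In the second case, the factor from slot $j$ is $\int d\nu_j=0$. So all cross terms vanish.

In $\int(d\sigma_i)^2/dP_\theta$, the slots other than $i$ contribute at most $e^{CM\vartheta}\le C$. For slot $i$, expand the exponentials (4.4). The constant terms cancel. The linear terms also cancel: $x$ and $y$ are each uniform under both priors, so the two mean intensities coincide. This factor is therefore $O(\vartheta^2)$.

By convexity of $u\mapsto1/u$,
$$\chi^2(P_+,P_-)\le\max_\theta\int\frac{(dP_+-dP_-)^2}{dP_\theta}\le\frac{C\vartheta^2}M\le C\kappa^2\delta.$$
The cells are independent, and the law outside the slots is fixed. The full chi-square divergence is thus at most $e^{C\kappa^2N\delta}-1\le e^{C\kappa^2}-1$, which is small for small $\kappa$. ∎

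The MLE does worse because a local change in the data has only a local effect on it. The next proof is a quantitative, finite-sample version of the uniqueness argument in [6, Section 2.3].

**Lemma 4.4.** *Let $\delta\to0$ and $\delta n^{1/3}/\log^3n\to\infty$. Suppose that two ramp models share a cell of length $3\delta$ with midpoint $x$. Let samples from them be coupled so that they have the same inspection times, and the same indicators outside $B=[x-\delta/2,x+\delta/2]$. With probability at least $1-Cn^{-2}$, their MLEs satisfy*
$$|\log\hat S_n(t_0)-\log\hat S'_n(t_0)|\le C\delta^2.$$

*Proof.* Call a subinterval of $[1/4,1/2]$ of length $n^{-1/3}\log n$ a *window*. With the stated probability, both samples have the following properties:

- $\Omega_n$ and (4.1) hold;
- every window contains at least $n^{1/2}$ observations;
- any $\lceil C\log n\rceil$ consecutive observations in $[1/4,1/2]$ include both causes.

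Then all three components of both MLEs are at least $c$ on $[1/4,1/2]$. Since $F_1$ and $F_2$ have slope at least $1/8$, (4.1) also shows that $\hat F_1,\hat F_2,\hat F_1',\hat F_2'$ all jump in every window.

Put $u_{ik}=p_{ik}-p'_{ik}$, $\Gamma_k=D_k-D_k'$ and $\Phi(i)=\sum_{k\le2}u_{i-1,k}\Gamma_k(i)$. For $T_{(i)}\notin B$, let
$$q_i=\sum_{k\le3}\frac{d_{ik}u_{ik}^2}{p_{ik}p'_{ik}}.$$
For these $i$, (2.2) gives
$$\Phi(i+1)-\Phi(i)=-q_i+\sum_{k\le2}(u_{ik}-u_{i-1,k})\Gamma_k(i)\le-q_i.$$
Also $|\Phi|\le2n$ and $\Phi(1)=0$, while $\Phi(n+1)=\lambda p'_{n3}+\lambda'p_{n3}\ge0$ by (2.4). Hence
$$\sum_{j\le i}q_j\le|\Phi(i+1)|\ \text{ for }T_{(i)}\text{ left of }B,\qquad \sum_{j\ge i}q_j\le|\Phi(i)|\ \text{ for }T_{(i)}\text{ right of }B.\tag{4.5}$$

Take a window $W$ disjoint from $B$. Let it contain $m$ observations, and let $q(W)$ be the sum of their $q_i$. We have $\Gamma_k\le0$ at a jump index of $\hat F_k$, and $\Gamma_k\ge0$ at a jump index of $\hat F_k'$. The increments of $\Gamma_k$ in $W$ are at most $C\sqrt{q_i}$ in absolute value. Therefore
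$$|\Gamma_k(i+1)|\le C\sqrt{m\,q(W)}\qquad\text{for }T_{(i)}\in W.$$

Some block of $\lceil C\log n\rceil$ consecutive observations in $W$ has $q$-sum at most $Cq(W)\log n/m$. Let $i$ be its last index. For $k=1,2$ we have $u_{ik}=u_{jk}$, where $j$ is the last observation of cause $k$ in the block. Thus $u_{ik}^2\le q_j\le Cq(W)\log n/m$, and
$$|\Phi(i+1)|\le C\sqrt{\log n}\;q(W).$$

By (4.5), the sum of all $q_j$ beyond $W$, on the side away from $B$, is at most $C\sqrt{\log n}\,q(W)$. This tail sum starts at no more than $2n$, and each successive window multiplies it by at most $1-c/\sqrt{\log n}$. After $\lceil\log^2n\rceil$ windows it is below $n^{-6}$. These windows and one more fit between $B$ and each of $x\pm\delta$. Since $\hat F_k$ and $\hat F'_k$ change only at observations of cause $k$,
$$|\hat F_k-\hat F'_k|\le n^{-3}\quad\text{outside }(x-\delta,x+\delta),\qquad k=1,2.\tag{4.6}$$

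Finally,
$$-\log\hat S_n(t_0)=\sum_{T_{(i)}\le t_0}d_{i1}\log(p_{i-1,3}/p_{i3}).$$
By (4.6), the terms outside $A=(x-\delta,x+\delta]$ differ between the samples by $O(n^{-2})$ in total. The sum over $A$ lies between $\hat F_1(A)/\hat F_3(x-\delta)$ and $\hat F_1(A)/\hat F_3(x+\delta)$. These bounds differ by $O(\delta^2)$, because $\hat F_+(A)\le C\delta$ by (4.1). By (4.6), each agrees with its primed counterpart up to $O(n^{-3})$. ∎

**Lemma 4.5.** *Let $0<a<1$. There is $c>0$, depending also on $H$, such that for large $n$ we have $\mathbb P(|\hat S_n(t_0)-S(t_0)|\ge cn^{-\mu})\ge1/3$ under some model in $\mathcal R$.*

*Proof.* Put $\delta=(\kappa/n)^\mu$ and $h=\delta^{1/a}=o(\delta)$, so that $nh\delta^2=\kappa$. Take $N=\lfloor|H|/(3\delta)\rfloor$ cells of length $3\delta$, each with a central slot of length $2h$. Put the two ramps, of height $\delta$, on the two halves of the slot. In the model $F^j$, the censoring ramp comes first in the first $j$ cells and second in the others. By (4.3),
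$$\Lambda(F^N)-\Lambda(F^0)\ge N\delta^2/2.$$

Couple samples from $F^0,\dots,F^N$ as follows. Use common inspection times, and common indicators outside the slots. Given the times, generate independently for each slot two maximally coupled vectors of indicators, one for each order of the ramps. Sample $j$ uses the vectors prescribed by $F^j$.

The conditional Kullback–Leibler divergence in a slot is at most $C\delta^2$ times its number of observations. By the inequalities of Pinsker and Jensen, the two vectors differ with probability at most $C\sqrt\kappa$. The number $N'$ of slots where they differ thus satisfies $\mathbb EN'\le C\sqrt\kappa N$.

Let $\hat\Lambda^j$ be $-\log\hat S_n(t_0)$ computed from sample $j$. Since $\mu<1/3$, Lemma 4.4 applies to each consecutive pair of samples. With probability tending to one,
$$|\hat\Lambda^N-\hat\Lambda^0|\le C\delta^2N'.$$
For small $\kappa$, it follows that $|\hat\Lambda^N-\hat\Lambda^0|\le N\delta^2/4$ with probability at least $3/4$. On this event, $|\hat\Lambda^j-\Lambda(F^j)|\ge N\delta^2/8\ge cn^{-\mu}$ for $j=0$ or for $j=N$. One of these two possibilities has probability at least $3/8$. ∎

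We turn to the estimator that attains the minimax rate.

**Lemma 4.6.** *Let $a>0$ and $\delta=n^{-\min(\rho,1/3)}$. There is an estimator $\tilde\Lambda$ with $\tilde\Lambda-\Lambda=O_P(\delta)$ over $\mathcal C_{\alpha\beta}$.*

*Proof.* Suppose first that $\alpha=a$. Divide $(0,t_0]$ into $\lceil n\delta^2\rceil$ equal *coarse* intervals of length $\ell$. Divide each of these into $\lceil n^{-1}\delta^{-2-1/a}\rceil$ equal *fine* intervals of length $h$. Since $\mu\le\min(\rho,1/3)$,
$$\ell\asymp(n\delta^2)^{-1},\qquad h\asymp\delta^{1/a},\qquad h\le\ell\le n^{-1/3},\qquad nh\ge cn^{5a/(3+5a)}.$$

Split the sample into halves. For an interval $I$, we use the first $m(I)=\lfloor n|I|/4\rfloor$ observations of the relevant half that fall in $I$. For the analysis, extend both halves to infinite sequences. By Chernoff's bound, with probability tending to one no added observation is needed below; otherwise the estimator may be defined arbitrarily. For fixed disjoint intervals, the resulting counts are independent and multinomial, with probabilities $\bar F_k(I)=|I|^{-1}\int_IF_k(t)\,dt$.

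*Step 1: the partition.* In the first half, compute the proportion with $\Delta^3=0$ in each coarse interval. Let $A_{rs}$ be the average of the proportions numbered $r,\dots,s$. Their isotonic regression is $\check F_j=\max_{r\le j}\min_{s\ge j}A_{rs}$.

The means $f_j$ of the proportions are nondecreasing. Hence $|\check F_j-f_j|$ is at most the largest absolute centered average over a range that starts or ends at $j$. Doob's inequality on dyadic ranges gives
$$\mathbb E(\check F_j-f_j)^2\le C/(n\ell)\le C\delta^2.\tag{4.7}$$

Mark the first and last coarse intervals, and every other $j$ with $\lfloor\check F_{j+1}/\delta\rfloor>\lfloor\check F_{j-1}/\delta\rfloor$. At most $2+2/\delta$ intervals are marked. Split them into their fine intervals, and merge each maximal *run* of unmarked intervals into one interval. Call the resulting intervals $I_1,\dots,I_{L-1}$, and add $I_L=(t_0,t_0+n^{-1/3}]$. Then
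$$L\le C/(n\delta^3h).\tag{4.8}$$

Let $V(x)$ be the $F_+$-mass of the run containing $x$, or zero if there is none. Fix $x<y$ in coarse intervals $i\le j$. If they lie in one run, then $\check F_{j+1}-\check F_{i-1}<\delta$, whereas $f_{j+1}-f_{i-1}\ge F_+(y)-F_+(x)$. By (4.7), this has probability at most
$$C\min\big\{1,\ \delta^2/(F_+(y)-F_+(x))^2\big\}.$$
The same bound holds for $y<x$. Integrating against the continuous measure $dF_+(y)$ gives $\mathbb EV(x)\le C\delta$ for every $x$.

Put $u_j=F_1(I_j)$ and $v_j=F_+(I_j)$, with value zero for indices outside $1,\dots,L$. If $I_j$ is fine or $j=L$, then $u_j\le C\delta$ and $v_j\le Ch^b$. Both neighbors of a run are fine. So, for $x\in I_j$,
$$u_{j-1}+u_j+u_{j+1}\le C\delta+V(x-h)+V(x)+V(x+h),\qquad v_j\le Ch^b+V(x).$$
Integrating against $dF_+(x)$ yields
$$\mathbb E\sum_jv_j(u_{j-1}+u_j+u_{j+1})\le C\delta,\qquad \mathbb E\sum_jv_j^2\le Ch^b.\tag{4.9}$$

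*Step 2: the estimator and its bias.* In the second half, use $m_j=m(I_j)$ observations from $I_j$. Let $Y_j$ be the proportion with $\Delta^1=1$. Let $Z_j=(m_j+1)/(B_j+1)$, where $B_j$ is the number with $\Delta^3=1$. With $Y_0=0$ and $Z_0=1$, define
$$\tilde\Lambda=\frac12\sum_{j=1}^L(Z_{j-1}+Z_j)(Y_j-Y_{j-1})=\frac12\sum_{j=1}^L(Z_{j-1}Y_j-Z_jY_{j-1})+\frac12Z_LY_L.\tag{4.10}$$
All products from the same interval have cancelled, except the last.

Condition on the first half. The pairs $(Y_j,Z_j)$ are independent, with means
$$y_j=\bar F_1(I_j),\qquad z_j=\frac{1-(1-\bar F_3(I_j))^{m_j+1}}{\bar F_3(I_j)}=\frac1{\bar F_3(I_j)}+O(n^{-2}).$$
Their variances are at most $C/m_j\le C/(nh)$. For $Z_j$, this follows by treating separately the event $B_j<\varepsilon m_j/2$, which has probability at most $e^{-cm_j}$.

Let $\Lambda^*$ be (4.10) evaluated at the means. Put $x_0=0$, and choose $x_j\in I_j$ with $F_1(x_j)=y_j$. The oscillation of $1/F_3$ on $I_{j-1}\cup I_j$ is at most $C(v_{j-1}+v_j)$. Comparing the $j$th trapezoid with $\int_{x_{j-1}}^{x_j}dF_1/F_3$, and using (4.9), we get
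$$|\Lambda^*-\Lambda|\le C\sum_j(v_{j-1}+v_j)(u_{j-1}+u_j)+Cn^{-1/3}=O_P(\delta).$$

*Step 3: the variance.* With $\xi_j=Y_j-y_j$ and $\zeta_j=Z_j-z_j$,
$$\begin{aligned}2(\tilde\Lambda-\Lambda^*)={}&\sum_{j=1}^{L-1}\{\zeta_j(y_{j+1}-y_{j-1})-\xi_j(z_{j+1}-z_{j-1})\}\\&+\sum_{j=2}^L(\zeta_{j-1}\xi_j-\zeta_j\xi_{j-1})+O(|\xi_L|+|\zeta_L|).\end{aligned}$$
The first sum has independent centered terms, and the second consists of martingale differences. By (4.8) and (4.9),
$$\mathbb E(\tilde\Lambda-\Lambda^*)^2\le C\Big\{\frac{h^{b-1}}n+\frac1{(nh\delta)^3}+n^{-2/3}\Big\}\le C\delta^2.$$
The three terms are controlled, respectively, by $\delta\ge n^{-a/(1+2a-b)}$, $\delta\ge n^{-3a/(3+5a)}$ and $\delta\ge n^{-1/3}$.

If $\beta>\alpha$, exchange the causes to estimate $-\log Q(t_0)$. Then subtract this estimate from $\log Z_L=-\log F_3(t_0)+O_P(n^{-1/3})$. ∎

*Proof of Theorem 3.1.* On $J$ define
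$$\tilde S_n(t)=e^{-\tilde\Lambda}\,\hat S_n(t)/\hat S_n(t_0),$$
with any value if the denominator vanishes. Then $\tilde S_n/S=e^{\Lambda-\tilde\Lambda}R_n/R_n(t_0)$, and $R_n(t_0)\ge c$ on $\Omega_n$. Lemmas 4.2 and 4.6 give the upper bound.

If $\rho<1/3$, the lower bound is Lemma 4.3, with no initial cells and $H=[1/4,1/2]$.

Otherwise $r_n=\omega_n$. Put $h=\kappa\omega_n$, and take at least $n^{1/4}$ functions $\varphi_j(t)=\frac18(h-|t-x_j|)_+$ with disjoint supports in $J$. The models
$$F_1^j(t)=t/4+\varphi_j(t),\qquad F_2^j(t)=t/4-\varphi_j(t)$$
belong to $\mathcal C_{11}\subset\mathcal C_{\alpha\beta}$ and share the function $F_3$. Since $\int_0^td\varphi_j/F_3=\varphi_j(t)/F_3(t)+O(h^2)$, their survival functions are $ch$-separated on $J$. The pairwise Kullback–Leibler divergences of the samples are at most $Cnh^3=C\kappa^3\log n$. For small $\kappa$, Fano's inequality [9, Chapter 2] completes the proof. ∎

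*Proof of Theorem 3.2.* The upper bounds follow from (4.1) and Lemma 4.2. The lower bound follows from Lemma 4.5 if $a<1$, and from Theorem 3.1 if $a=1$. ∎

*Proof of Corollary 3.1.* We have $\rho=a/(1+2a-\min(b,a/3))$. Hence $\rho\ge1/3$ exactly when $a\ge3/4$ and $a+b\ge1$. Also $\mu<1/3$ exactly when $a<1$, and $\rho>\mu$ exactly when $b>0$. ∎

*Proof of Corollary 3.2.* (i) Start with $n_0=1$ and the ramp model without cells. At stage $j$, choose a closed interval $H_j\subset(1/4,\,1/4+n_{j-1}^{-2}/4]$ to the left of the earlier ones. Lemma 4.3 gives $n_j>n_{j-1}$ and a model $F^j$, obtained by adding cells in $H_j$, under which
$$\mathbb P\big(|S_{n_j}(t_0)-S^j(t_0)|\ge2n_j^{-\rho}/\log n_j\big)\ge1/3.$$

Let $F$ be the ramp model with all these cells. It is absolutely continuous and belongs to $\mathcal C_{\alpha\beta}$. For $k=1,2$, the total variation of $F_k-F_k^j$ is at most $n_j^{-2}$. Thus $|S(t_0)-S^j(t_0)|\le Cn_j^{-2}$, and the laws of samples of size $n_j$ are within $C/n_j$ in total variation. This proves (i).

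(ii) Repeat the construction, using at stage $j$ Lemma 4.5 with $\alpha=\beta=1-1/(j+3)$. Since $\mu<1/3$ at each stage, we can choose $n_j$ so that the error is at least $2j\omega_{n_j}$ with probability at least $1/3$. In the limit model, the error is therefore not $O_P(\omega_n)$.

All ramps are admissible for the exponent $3/4$. For any exponent below $1$, all but finitely many are admissible, and the rest are Lipschitz. Only finitely many cells reach outside any given neighborhood of $1/4$. ∎

## Appendix A. A technical proof

*Proof of Lemma 4.1.* Put $n^*=n-\lceil C\log n\rceil$, and let $\Omega_n$ be the event that

- (a) $\sum_{j\le n/2}d_{jk}\ge cn$ for $k=1,2$;
- (b) $\sum_{j\ge i}d_{j3}\ge\varepsilon(n-i+1)/2$ for all $i\le n^*$;
- (c) every interval $I\subset[0,1]$ with $|I|\ge n^{-1}\log^2n$ contains between $n|I|/2$ and $2n|I|$ inspection times.

We have $F_1(t),F_2(t)\ge\varepsilon^2t$ and $F_3\ge\varepsilon$. Chernoff's bound therefore gives $\mathbb P(\Omega_n)\ge1-n^{-2}$ for suitable constants. We work on this event.

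*Step 1: the right end.* From $D_k(1)\ge0$ and (a), we get $p_{ik}\ge c$ for $i\ge n/2$ and $k=1,2$. We claim that
$$\lambda+\sum_{j\ge\tau}w_{j3}\le C(n-\tau+1)\tag{A.1}$$
if $\tau=1$ or $\tau$ is a jump index of either component. For $\tau<n/2$, the left side is at most $n$. At a later jump of $\hat F_k$, it equals $\sum_{j\ge\tau}w_{jk}$ by (2.2), and these terms are bounded.

For $i\le n^*$, take the last such $\tau\le i$. Then $p_{j3}\le p_{i3}$ for all $j\ge\tau$, so (A.1) and (b) give $p_{i3}\ge c$. In particular, $\hat F_3(0.9)\ge c$.

By (2.3) and (2.4), $E_+(n^*+1)\le\lambda+\sum_{j>n^*}w_{j3}$. Before the first jump after $n^*$ we have $w_{j3}\le C$, and from that jump on we use (A.1). If there is no such jump, then $p_{n3}>0$ and $\lambda=0$. In either case,
$$E_+(n^*+1)\le C\log n.\tag{A.2}$$

*Step 2: approximate convexity.* Put $m=\lfloor nh/2\rfloor$ and
$$W_k(i)=\sum_{j<i}\{d_{jk}-F_k(T_{(j)})\},\qquad \Xi_i=\max_{k\le3}\max_j\frac{|W_k(j)-W_k(i)|}{m+|j-i|}.$$
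Fix $i\le n^*$. Call a sequence $f$ *nearly convex* on an integer interval $I\ni i$ if, for all $r<i<s$ in $I$,
$$f(i)\le\frac{(s-i)f(r)+(i-r)f(s)}{s-r}+C\,\Xi_i\{m+\min(i-r,s-i)\}.\tag{A.3}$$
Convex sequences and the sequences $\pm W_k$ have this property. It is preserved, with a larger $C$, by sums with bounded nonnegative coefficients.

We also use an extension rule. Suppose that $f\ge0$ on $I$ and is nearly convex on a subinterval $I'\ni i$. Suppose also that $f$ vanishes at each endpoint of $I'$ that is not an endpoint of $I$. Then $f$ is nearly convex on $I$. Indeed, take $r<i<s$ in $I$. If $i$ is an endpoint of $I'$, then $f(i)=0$. Otherwise, the chord over $[r,s]\cap I'$ lies below the chord over $[r,s]$, and its error term in (A.3) is no larger.

For $k=1,2$, let $I_k\subset[1,n^*+1]$ run from the last jump index of $\hat F_k$ at or before $i$ to the first one after $i$. If either does not exist in $[1,n^*+1]$, use the corresponding endpoint.

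On $I_1\cap I_2$, the increments of $E_2$ are $d_{j2}-(p_{i2}/p_{i3})d_{j3}$. Since $F_2$ increases and $F_3$ decreases, $E_2$ is a convex sequence plus $W_2-(p_{i2}/p_{i3})W_3$. As $p_{i3}\ge c$, it is nearly convex on $I_1\cap I_2$. By the extension rule, it is nearly convex on $I_1$.

On $I_1$, (2.3) shows that $(1-p_{i1})E_1-p_{i1}E_2$ has increments $d_{j1}-p_{i1}$. It is therefore a convex sequence plus $W_1$. Since $1-p_{i1}\ge c$, the sequence $E_1$ is nearly convex on $I_1$, and hence on $[1,n^*+1]$. By symmetry, so is $E_2$.

*Step 3: the bound.* Let $i+m\le n^*$. Apply (A.3) at $i$ with endpoints $1$ and $i+m$. Apply it also at $i+m$ with endpoints $i$ and $n^*+1$. With $E_k(1)=0$ and (A.2), this gives
$$|E_k(i+m)-E_k(i)|\le Cm\,\Theta_i,\qquad \Theta_i=\Xi_i+\Xi_{i+m}+m^{-1}\log n.$$
Summing (2.3) over $i\le j<i+m$, we obtain
$$\sum_jw_{j3}=m+O(m\Theta_i),\qquad \sum_jp_{jk}w_{j3}=\sum_jF_k(T_{(j)})+O(m\Theta_i).$$
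Since $p_{jk}\in[0,1]$ is nondecreasing in $j$,
$$p_{ik}\le F_k(T_{(i+m-1)})+C\Theta_i,\qquad p_{i+m-1,k}\ge F_k(T_{(i)})-C\Theta_i.$$

Use the first inequality for the first $m$ inspection times after $t$, and the second for the last $m$ times at or before $t$. By (c), these times lie within $h$ of $t$. If $t<h$, the lower bound in the lemma is trivial and the second inequality is not needed. Thus $\eta(t,h)$ is at most $C$ times the sum of $m^{-1}\log n$ and at most four variables $\Xi_i$, whose indices depend only on the inspection times.

Given these times, the maximal form of Hoeffding's inequality on dyadic ranges yields
$$\mathbb P(\Xi_i>x\mid T_1,\dots,T_n)\le\min\Big\{1,\ C\sum_{l\ge0}e^{-c2^lmx^2}\Big\}\le Ce^{-cmx^2}.$$
Finally, $m^{-1}\log n\le C(nh)^{-1/2}$, so this term is absorbed into the constants. ∎
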